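# The Price of Deterministic Decoding in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder with a deterministic decoder has to recover a discrete object from its latent code alone. Polykovskiy and Vetrov (2020) observed that Gaussian proposals cannot do this without error, and replaced them with kernels of bounded support. We determine what each choice costs in the evidence lower bound (ELBO), for a standard Gaussian prior, unrestricted networks, and data whose largest probability tends to zero. Gaussian proposals with error rate $\epsilon$ lose at least $\frac12\log(\frac4{\pi e}\log\frac1\epsilon)-o(1)$ nats as $\epsilon\to0$, in any latent dimension and with any covariances. For uniform data, one latent coordinate attains this bound. A tight ELBO limits the reconstruction accuracy of Gaussian proposals to 79%. We then optimize over all bounded support kernels shared by $d$ latent coordinates. For $N\gg\log\log d$ equally likely objects, the best lossless model loses $\frac12\log(\frac4{\pi e}\log d)+o(1)$ nats until $\log N$ approaches $\frac12d\log d$, where the uniform kernel takes over from a truncated Gaussian.

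## 1 Introduction

A variational autoencoder (VAE; Kingma and Welling, 2014) for discrete data has two goals. Its latent codes should identify the encoded objects, and together they should be distributed as the prior. An unrestricted encoder meets both goals: it cuts the prior into pieces and gives one piece to each object. The ELBO then equals the negative entropy of the data.

Practical encoders output proposals of a fixed shape, and these need not fit together. Polykovskiy and Vetrov (2020) made this issue explicit in their deterministic decoder VAE (DD-VAE), whose objective is finite only if reconstruction never fails. Gaussian proposals always overlap, so the authors introduced products of bounded support kernels and listed seven candidates.

Their analysis says when the objective is finite, but not how good it can be. Two questions remain. How much do Gaussian proposals lose if a small error rate is allowed? How much can be gained by a better kernel?

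We answer both for the standard Gaussian prior and data without heavy atoms:

- We prove an explicit lower bound on the loss of Gaussian proposals at every error rate below 21%. It does not depend on the latent dimension, the covariances or the decoder.
- For uniform data, we give a one-dimensional encoder that matches this bound up to $O(\epsilon)$ at error rate $\epsilon$.
- We find the asymptotically smallest loss over all bounded support kernels for uniform data, with sharp constants, and bound it on both sides for general data. It is at most doubly logarithmic in $d$, while each fixed non-uniform kernel loses an amount linear in $d$.

## 2 The ELBO Gap of Deterministic Decoding

We first define the quantity to be bounded. Section 2.1 treats Gaussian proposals, and Section 2.2 treats bounded support proposals.

Let $p$ be a distribution on a finite set, with positive probabilities $p_x$, entropy $H$ and largest probability $p_{\max}<1$. We write $\gamma$ for the standard Gaussian measure in any dimension, $\xi$ for a standard normal variable, and $\varphi,\Phi$ for its density and distribution function. Logarithms are natural.

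An encoder assigns a proposal $q_x$ on $\mathbb R^d$ to each object $x$. Let $X\sim p$ and $Z\sim q_X$. The *rate*, the *gap* and the *error rate* of the encoder are

$$R=\sum_xp_x\,\mathrm{KL}(q_x\|\gamma),\qquad \Gamma=\mathrm{KL}\Big(\sum_xp_xq_x\,\Big\|\,\gamma\Big),\qquad \Delta=\min_{\tilde x}\Pr[\tilde x(Z)\ne X],$$

where the minimum is over all deterministic decoders. A standard identity (Hoffman and Johnson, 2016) gives

$$\Gamma=R-H+H(X\mid Z).\tag{1}$$

The reconstruction term of the ELBO is at most $-H(X\mid Z)$. Hence every decoder satisfies

$$\mathrm{ELBO}\le -H-\Gamma,$$

with equality for the Bayes decoder. So $\Gamma$ is exactly the distance from the best ELBO available to this encoder to the ideal value $-H$. We call an encoder *lossless* if $\Delta=0$. In that case the DD-VAE objective, with the best decoder, equals $-R=-H-\Gamma$.

The following function appears in both results:

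$$\ell(r)=\log\frac{2r}{\sqrt{2\pi e}}.$$

### 2.1 Gaussian proposal distributions

Let $\epsilon_0=2\Phi(-\sqrt{\pi/2})\approx0.2101$. For $0<\epsilon<\epsilon_0$, define $r>t>0$ by

$$\Pr[|\xi|>r]=\epsilon,\qquad t+\frac{\Phi(-t)}{\varphi(t)}=r.\tag{2}$$

The left side of the second equation increases from $\sqrt{\pi/2}$ to infinity, so $t$ exists and is unique. Put

$$g_-(\epsilon)=\ell(r)+\tfrac12\,\mathbb E(\xi^2-t^2)_+,\qquad g_+(\epsilon)=\ell(r)+\mathbb E\log\sum_{k\in\mathbb Z}\frac{\varphi(\xi-2rk)}{\varphi(\xi)}.$$

**Theorem 1.** *Let $0<\epsilon<\epsilon_0$.*

*(a) For every $p$, every $d$, and all Gaussian proposals $q_x=\mathcal N(\mu_x,\Sigma_x)$ with $\Delta\le\epsilon$,*

$$\Gamma\ \ge\ g_-(\epsilon)-\frac{C_\epsilon}{\log(1/p_{\max})}.$$

*Here $g_-(\epsilon)>0$, and $C_\epsilon$ depends only on $\epsilon$.*

*(b) If $p$ is uniform on $N$ objects, then for every $d\ge1$ there are diagonal Gaussian proposals with $\Delta\le\epsilon$ and $\Gamma\le g_+(\epsilon)+o(1)$ as $N\to\infty$.*

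*(c) As $\epsilon\to0$, we have $\ell(r)=\frac12\log\big(\frac4{\pi e}\log\frac1\epsilon\big)+o(1)$ and*

$$\ell(r)+(e+o(1))\,\epsilon\ =\ g_-(\epsilon)\ \le\ g_+(\epsilon)\ \le\ \ell(r)+(\pi+o(1))\,\epsilon.$$

*Proof.* See Appendix A. ∎

The theorem concerns only the encoder, so it also applies to ordinary VAEs with stochastic decoders. Consider any sequence of Gaussian VAEs with $p_{\max}\to0$ whose ELBO is $-H-o(1)$. By part (a), their probability of exact reconstruction is asymptotically at most $1-\epsilon_0<79\%$.

Some condition on $p_{\max}$ is necessary. If $p_{\max}\ge1-\epsilon$, the collapsed encoder $q_x=\gamma$ has $\Delta\le\epsilon$ and $\Gamma=0$.

### 2.2 Optimal bounded support proposals

A *kernel* is a probability density $K$ that is positive almost everywhere on $[-1,1]$ and zero elsewhere. We assume no symmetry or smoothness. For an interval $I=[\mu-w,\mu+w]$, let $K_I$ be the law of $\mu+wu$ with $u\sim K$.

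As in DD-VAE, the proposals are products $q_x=\prod_{i=1}^dK_{I_{x,i}}$, with one kernel for all objects and coordinates. Such an encoder is lossless exactly when the boxes $B_x=\prod_iI_{x,i}$ have disjoint interiors.

Let $\Gamma^*(p,d)$ be the infimum of $\Gamma$ over all kernels and all lossless encoders. In particular, the kernel may depend on $p$ and $d$. With $C_{\rm E}$ denoting Euler's constant, put

$$G(d)=\ell\big(\sqrt{2\log d}\big)=\frac12\log\Big(\frac4{\pi e}\log d\Big),\qquad c_0=\frac{\pi e^{1-C_{\rm E}}}{24}\approx0.1998.$$

**Theorem 2.** *Let $d\to\infty$, and let $p$ depend on $d$ so that $p_{\max}\log\log d\to0$. Then*

$$\min\big\{G(d),\,(c_0-o(1))\,d\,e^{-2H/d}\big\}-o(1)\ \le\ \Gamma^*(p,d)\ \le\ \min\big\{G(d),\,(c_0+o(1))\,d\,p_{\max}^{2/d}\big\}+o(1).$$

*The first term of the upper bound is attained by a Gaussian kernel truncated at $\sqrt{2\log d}$ standard deviations. The second is attained by the uniform kernel.*

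*Proof.* See Appendix B. ∎

For the uniform distribution on $N$ objects, such as a training set without repetitions, the bounds coincide:

$$\Gamma^*=\min\big\{G(d),\,(c_0+o(1))\,d\,N^{-2/d}\big\}+o(1).$$

They also coincide, at $G(d)+o(1)$, for every $p$ in the theorem with $H\le(\frac12-\delta)\,d\log d$ and fixed $\delta>0$. In this range the best lossless kernel costs what Theorem 1 charges Gaussian proposals for an error rate of $1/d$.

To reach this value, the kernel has to change with the dimension.

**Proposition 1.** *For every non-uniform kernel $K$ there is $c_K>0$ such that every lossless encoder with this kernel has $\Gamma\ge c_Kd$, for all $p$ and $d$.*

*Proof.* See Appendix B.4. ∎

This covers six of the seven DD-VAE kernels, including the tricube and triweight kernels used in its molecular experiments.

## 3 Related Work

The closest work is Polykovskiy and Vetrov (2020), from which we take the model, the proposal families and the error rate. Alemi et al. (2018) describe the rate–distortion region of VAEs. With unrestricted families, its zero-distortion corner has rate $H$, and they expect a gap for restricted families. Rezende and Viola (2018) show that optimal unrestricted encoders partition the latent space, and discuss the holes left by Gaussian ones. For continuous data with a density, Dai and Wipf (2019) prove that Gaussian VAEs can have a vanishing gap. Theorem 1 shows that exact recovery of discrete objects behaves differently. We know of no earlier dimension-free lower bound on the gap in terms of the error rate.

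Qin and Huang (2024) also optimize the kernel of a VAE. They minimize an upper bound on the KL term, without a lossless constraint, and obtain the Epanechnikov kernel. Dequantization methods (Ho et al., 2019) use disjoint supports too, but learn the latent density. Storing a finite data set in one latent coordinate, as our constructions do, appears in Dai et al. (2017).

Bounding codes through the law of a log-likelihood ratio is the information spectrum method (Verdú and Han, 1994). Polyanskiy and Verdú (2014) bound the output divergence of good codes from above, for a fixed channel. We bound it from below, and each codeword may choose its own noise covariance. Our proofs also use the dispersive order (Lewis and Thompson, 1981), a case of Ibragimov's (1956) unimodality theorem, and the companding idea of high-resolution quantization (Gray and Neuhoff, 1998). We prove the forms that we need.

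## 4 Numerical Values

Table 1 evaluates the two bounds of Theorem 1. They are already close at moderate accuracies.

**Table 1:** Bounds, in nats, on the smallest gap of Gaussian proposals for $N\to\infty$ equally likely objects.

| Accuracy $1-\epsilon$ | Lower bound $g_-$ | Upper bound $g_+$ |
|---|---|---|
| 90% | 0.019 | 0.026 |
| 95% | 0.073 | 0.079 |
| 99% | 0.246 | 0.248 |
| 99.9% | 0.468 | 0.468 |

The DD-VAE molecular experiments use $d=64$. In this dimension, the first construction of Appendix B.3, with truncation at three standard deviations, is lossless and has a gap of about $0.56$ nats as $p_{\max}\to0$.

## 5 Discussion

Accurate deterministic decoding has an unavoidable cost with either proposal family, but the cost is small. A much larger gap in a trained Gaussian model on uniform data with many objects therefore needs another explanation, such as limited networks, limited precision or imperfect optimization. Our constructions use very narrow proposals, and we do not claim that training finds them.

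The lower bound of Theorem 2 relies on the kernel being shared across coordinates. A uniform kernel in one coordinate and very wide truncated Gaussians in the others give $\Gamma\to0$ as $p_{\max}\to0$, by Lemma 5.

Two constants remain open. We do not know the exact largest accuracy compatible with a vanishing Gaussian gap, only that it is at most $1-\epsilon_0$. We also locate the coefficient of $\epsilon$ in the optimal gap only between $e$ and $\pi$.

## Appendix A: Proof of Theorem 1

The lower bound rests on three lemmas. The first two show that, among Gaussians far from the prior, the log-likelihood ratio is most concentrated when the Gaussian is narrow in just one direction. The third supplies a test function that turns this into a bound on $\Gamma$.

Call $W:\mathbb R\to[0,\infty)$ a *window* if it is Lipschitz, compactly supported, not identically zero, nondecreasing up to some point $u_0$, and nonincreasing after it. Define

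$$M(W)=\sup_c\ \mathbb E\,W(c-\xi^2/2)>0.$$

**Lemma 1.** *For every window $W$ and all real $b,c$, we have $\mathbb E\,W(c-(\xi-b)^2/2)\le M(W)$.*

*Proof.* Let $y_b(\alpha)$ be the $\alpha$-quantile of $(\xi-b)^2/2$. Then $y_b(\alpha)=a^2/2$, where $\gamma([b-a,b+a])=\alpha$, and

$$y_b'(\alpha)=\frac{a}{\varphi(b-a)+\varphi(b+a)}.$$

Fix $\alpha$. The numerator is smallest at $b=0$. The denominator equals $\iota(u)+\iota(1-\alpha-u)$, where $u=\Phi(b-a)$ and $\iota=\varphi\circ\Phi^{-1}$. Since $\iota''=-1/\iota<0$, the denominator is largest at $b=0$. Hence $0\le y_0'\le y_b'$, and $y_0(0)=y_b(0)=0$.

If $c\le u_0$, put $c'=c$. Otherwise choose $\alpha_0$ with $c-y_b(\alpha_0)=u_0$, and put $c'=u_0+y_0(\alpha_0)$. In both cases $c'-y_0(\alpha)$ lies between $c-y_b(\alpha)$ and $u_0$ for every $\alpha$. So $W(c-y_b(\alpha))\le W(c'-y_0(\alpha))$. Integrate over $\alpha$. ∎

**Lemma 2.** *For every window $W$ there is $C_W$ such that, for every $d$, every nondegenerate Gaussian $Q$ on $\mathbb R^d$ and every $\Lambda>0$,*

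$$\mathbb E_Q\,W\Big(\log\frac{dQ}{d\gamma}-\Lambda\Big)\le M(W)+\frac{C_W}\Lambda.$$

*Proof.* Let $W$ vanish outside $[-B,B]$. Since $W$ is bounded, we may assume $\Lambda\ge4B$.

After a rotation, $Q$ is the law of $(\mu_i+\sigma_i\xi_i)_{i\le d}$ with independent standard normal $\xi_i$ and $\sigma_1=\min_i\sigma_i$. Put $a_i=1-\sigma_i^2$, $b_i=\mu_i\sigma_i$ and $D=\mathrm{KL}(Q\|\gamma)$. Then

$$\log\frac{dQ}{d\gamma}=D-\sum_iY_i,\qquad Y_i=\frac{a_i}2(\xi_i^2-1)-b_i\xi_i.$$

This variable has variance $v^2=\sum_i(a_i^2/2+b_i^2)$. Since $y-1-\log y\le(y-1)^2/y$,

$$D=\frac12\sum_i\big(\mu_i^2+\sigma_i^2-1-\log\sigma_i^2\big)\le\frac12\sum_i\frac{b_i^2+a_i^2}{\sigma_i^2}\le\frac{v^2}{\sigma_1^2}.\tag{3}$$

We use the following theorem of Carbery and Wright (2001). There is an absolute constant $C$ such that every nonzero polynomial $P$ of degree at most two in independent standard normal variables satisfies $\Pr[|P|\le B]\le C\sqrt{B/\|P\|_2}$. Consequently there is $v_0=v_0(W)$ such that the expectation in the lemma is at most $M(W)$ whenever $v\ge v_0$.

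Suppose $v<v_0$ and $D\le\Lambda/2$. By Chebyshev's inequality, the argument of $W$ is at least $-B$ with probability at most $16v_0^2/\Lambda^2$, which suffices.

Suppose finally that $v<v_0$ and $D>\Lambda/2$. By (3), $\sigma_1^2\le2v_0^2/\Lambda$. Up to an additive constant, $Y_1=(\xi_1-b_1)^2/2-\sigma_1^2\xi_1^2/2$. Dropping the last term changes the expectation by at most $\mathrm{Lip}(W)\,\sigma_1^2/2$. Now condition on $\xi_2,\dots,\xi_d$ and apply Lemma 1. ∎

We next construct the window. With $r,t$ from (2), let

$$s=2r\varphi(t),\qquad \beta(y)=y\log(y/s)-y+s,\qquad \chi_0(u)=e^{-u}\beta(\max\{e^u,s\}).$$

The function $\beta$ is nonnegative, vanishes at $s$, and increases on $[s,\infty)$. The function $\chi_0$ is convex, with $\chi_0'(u)=(1-se^{-u})_+$.

Write $L_*=\log(2r\varphi(\xi))=c_*-\xi^2/2$ and $E_*=\{|\xi|\le r\}$. Then $\Pr[E_*]=1-\epsilon$ and $\mathbb E[e^{-L_*};E_*]=1$. Define

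$$\nu=\mathbb E[\chi_0'(L_*);E_*]>0,\qquad \chi(u)=\chi_0(u)+\nu e^{-u},\qquad \lambda=\chi(c_*-r^2/2)>0.$$

**Lemma 3.** *The function $W=(\lambda-\chi)_+$ is a window, and $M(W)=\lambda(1-\epsilon)-\nu-\mathbb E[\chi_0(L_*);E_*]$.*

*Proof.* Let $\omega(y)=e^{-y}/\sqrt{\pi y}$ be the density of $\xi^2/2$. The choice of $\nu$ gives

$$\int_0^{r^2/2}\chi'(c_*-y)\,\omega(y)\,dy=0.\tag{4}$$

Both factors strictly decrease in $y$. Chebyshev's integral inequality therefore gives $\int_0^{r^2/2}\chi'(c_*-y)\,dy<0$, that is, $\chi(c_*)<\lambda$.

The function $\chi$ is strictly convex and tends to infinity at both ends. So $W$ is a log-concave window, positive exactly on an interval $(u_-,u_+)$ with $u_-=c_*-r^2/2$ and $u_+>c_*$.

Let $m(c)=\mathbb E\,W(c-\xi^2/2)$. Then $m(c_*)=\mathbb E[\lambda-\chi(L_*);E_*]$, which is the claimed value, and $m'(c_*)=0$ by (4). Integration by parts gives

$$m'(c)=\int_0^\infty\big(W(c)-W(c-y)\big)\,(-\omega'(y))\,dy.$$

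By log-concavity, $W(c-y)/W(c)$ is nondecreasing in $c\in(u_-,u_+)$. Hence $m'/W$ is nonincreasing on this interval. Also $m=0$ to the left of $u_-$, and $m'\le0$ to the right of $u_+$. So $c_*$ is a global maximum of $m$. ∎

**Proof of (a).** A degenerate proposal gives $\Gamma=\infty$, so assume there is none. Let $f_x=p_x\,dq_x/d\gamma$ and $S=\sum_xf_x$. Since $\int S\,d\gamma=1$,

$$\int\beta(S)\,d\gamma=\Gamma-\log s-1+s.\tag{5}$$

Let $A_x$ be the decoding regions of the best decoder. Put $E=\{Z\in A_X\}$ and $L=\log f_X(Z)$. Then $\Pr[E]\ge1-\epsilon$ and $\mathbb E[e^{-L};E]=\sum_x\gamma(A_x)\le1$. Using $S\ge f_x$, and then $\chi_0(u)\ge\lambda-\nu e^{-u}-W(u)$, we get

$$\int\beta(S)\,d\gamma\ \ge\ \sum_x\int_{A_x}\beta(\max\{f_x,s\})\,d\gamma\ =\ \mathbb E[\chi_0(L);E]\ \ge\ \lambda(1-\epsilon)-\nu-\mathbb E\,W(L).$$

Apply Lemma 2 to each $q_x$ with $\Lambda=\log(1/p_x)$, and then Lemma 3:

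$$\int\beta(S)\,d\gamma\ \ge\ \mathbb E[\chi_0(L_*);E_*]-\frac{C_W}{\log(1/p_{\max})}.\tag{6}$$

Let $S_*(y)=2r\max\{\varphi(y),\varphi(t)\}$. By (2), $(r-t)\varphi(t)=\Phi(-t)$. Hence $S_*$ has average one on $[-r,r]$, and

$$\frac1{2r}\int_{-r}^rS_*\log S_*\,dy=\log\frac{2r}{\sqrt{2\pi}}-\frac12\mathbb E\min\{\xi^2,t^2\}=g_-(\epsilon).$$

This is positive by Jensen's inequality, since $S_*$ is not constant. Finally,

$$\mathbb E[\chi_0(L_*);E_*]=\frac1{2r}\int_{-r}^r\beta(S_*)\,dy=g_-(\epsilon)-\log s-1+s.$$

Together with (5) and (6), this proves (a). ∎

**Proof of (b).** Use the prior in all coordinates but the first, so that we may take $d=1$. Fix $T$, and cut $[-T,T]$ into consecutive intervals $J_1,\dots,J_N$ of equal Gaussian measure. Let $q_j$ have its mean $\mu_j$ at the midpoint of $J_j$, and standard deviation $\sigma_j=|J_j|/(2r)$. Decoding $J_j$ as $j$ gives $\Delta\le\epsilon$.

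Uniformly in $j$, we have $|J_j|\,\varphi(\mu_j)=(1+o(1))\,\gamma([-T,T])/N$. The formula for the Gaussian divergence then gives

$$R=\log N+\ell(r)-\log\gamma([-T,T])+o(1).$$

Write $Z=\mu_X+\sigma_X\xi$, and set $q_j=0$ for $j\notin\{1,\dots,N\}$. Then

$$H(X\mid Z)=\mathbb E\log\sum_k\frac{\sigma_X\,q_{X+k}(Z)}{\varphi(\xi)}.$$

For fixed $k$ and $\xi$, the numerator is at most $\varphi(\xi-2rk)+o(1)$, uniformly in $X$. All lengths $|J_j|$ are within a factor $\kappa=e^{T^2/2}$ of each other. So the numerator is also at most $\kappa\,\varphi\big((2r|k|/\kappa-|\xi|)_+/\kappa\big)$, whose sum over $k$ is $O(1+|\xi|)$.

Dominated convergence gives $\limsup H(X\mid Z)\le g_+(\epsilon)-\ell(r)$. Apply (1), and let $T\to\infty$ slowly. ∎

**Proof of (c).** The formula for $\ell(r)$ follows from $r^2\sim2\log(1/\epsilon)$. Parts (a) and (b) give $g_-\le g_+$. By (2), $t=r-(1+o(1))/r$, so

$$\tfrac12\mathbb E(\xi^2-t^2)_+=2\int_t^\infty y\,\Phi(-y)\,dy\sim2\Phi(-t)\sim e\,\epsilon.$$

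For $a>0$, the inequality $\varphi(a+y)\le\varphi(a)e^{-ay}$ gives

$$\mathbb E\log\Big(1+\frac{\varphi(\xi-2a)}{\varphi(\xi)}\Big)\le\varphi(a)\int_{\mathbb R}e^{-ay}\log(1+e^{2ay})\,dy=\frac{\pi\varphi(a)}a.$$

Since $y\mapsto\log(1+y)$ is subadditive, $g_+-\ell(r)\le2\pi\sum_{k\ge1}\varphi(kr)/(kr)\sim\pi\epsilon$. ∎

## Appendix B: Proof of Theorem 2

We show that a small gap per coordinate forces the kernel to be nearly Gaussian or nearly uniform, and we bound the gap in each case.

### B.1 Reduction to one coordinate

Let $\mathcal U$ be the uniform kernel. For $I=[\mu-w,\mu+w]$, let $P_I$ be $\gamma(\cdot\mid I)$ rescaled to $[-1,1]$. Its density is proportional to $e^{-\mu wu-w^2u^2/2}$. Define

$$F(I)=\mathrm{KL}(K\|P_I)=\mathrm{KL}(K_I\|\gamma)+\log\gamma(I)\ \ge0.$$

For a lossless encoder, $\sum_x\gamma(B_x)\le1$, so

$$\Gamma=\sum_xp_x\log\frac{p_x}{\gamma(B_x)}+\sum_xp_x\sum_iF(I_{x,i})\ \ge\ \sum_xp_x\sum_iF(I_{x,i}).\tag{7}$$

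Choose $X\sim p$ and a uniformly random coordinate $i$. Let $I=I_{X,i}$, and let $z=\mu+wu$ with an independent $u\sim K$. Put $\rho=\Gamma/d$, which is positive because the proposals have bounded support. Then

$$\mathbb E\,F(I)\le\rho,\qquad \mathrm{KL}(\mathrm{law}(z)\|\gamma)\le\rho.\tag{8}$$

The first bound is (7). The second holds because divergence from a product measure is superadditive over coordinates, and divergence is convex.

For a sequence of encoders with $\rho\to0$, we record two consequences.

*Moments.* The Donsker–Varadhan inequality states that $\mathrm{KL}(P\|Q)\ge\mathbb E_Ph-\log\mathbb E_Qe^h$. Applied to small multiples of $\pm h$, it shows that $\mathrm{KL}(P\|\gamma)\to0$ implies $\mathbb E_Ph\to\mathbb E_\gamma h$ whenever $\mathbb E_\gamma e^{|h|/4}<\infty$. This covers $z$, $z^2$, $\operatorname{sgn}z$ and $\log|z|$.

*Selection.* Suppose $\gamma(A)/\rho\to\infty$. Squared Hellinger distance is at most divergence, so $(\sqrt{\Pr[z\in A]}-\sqrt{\gamma(A)})^2\le\rho$. Thus $\Pr[z\in A]\ge\gamma(A)/2$ eventually. By (8),

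$$\text{some interval }J\text{ meeting }A\text{ has }F(J)\le2\rho/\gamma(A).\tag{9}$$

**Lemma 4.** *If a quadratic polynomial is bounded in absolute value by $\theta$ on a subset of $[-1,1]$ of length at least one, its coefficients are $O(\theta)$. Consequently, for an absolute constant $c>0$,*

$$\mathrm{TV}(P_I,\mathcal U)\ge c\min\{1,\ |\mu|w+w^2\}.$$

*Proof.* Interpolate at three points of the set with mutual distances at least $1/3$. For the second claim, we may assume $\theta=\mathrm{TV}(P_I,\mathcal U)\le1/8$. By Markov's inequality, $|dP_I/d\mathcal U-1|\le4\theta$ on a set of length at least one. On that set the quadratic $\log(dP_I/d\mathcal U)$ is bounded by $8\theta$. ∎

### B.2 Lower bound

Take a sequence of kernels and lossless encoders with $d\to\infty$. It suffices to show that every subsequence has a further subsequence along which the bound holds. We may assume $\Gamma\le G(d)$, so $\rho\le d^{-1+o(1)}$. After passing to a subsequence, one of two cases holds.

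**Case 1: there are intervals $I_*$ with $F(I_*)\to0$ and $\gamma(I_*)$ bounded away from zero.**

*Step 1: the kernel has long tails.* Passing to a subsequence, we may assume that all $I_*$ contain a fixed nondegenerate interval $I_0$. Fix $\delta\in(0,1)$ and let $y=\sqrt{2(1-\delta)\log d}$. Then $\gamma([y,\infty))=d^{-1+\delta+o(1)}$. By (9), there are intervals $J$ meeting $[y,\infty)$ with $F(J)\to0$.

Let $z\mapsto a+bz$, with $b>0$, map $I_*$ onto $J$. By Pinsker's inequality, both $\gamma(\cdot\mid I_*)$ and the pullback of $\gamma(\cdot\mid J)$ are within $o(1)$ of $K_{I_*}$ in total variation. Their density ratio is

$$\exp\big(\text{const}-abz-(b^2-1)z^2/2\big),$$

and it therefore tends to one in $L^1(I_0)$. Lemma 4, rescaled to $I_0$, gives $b\to1$ and $a\to0$. So the right endpoint of $I_*$ is at least $(1-o(1))y$. In the same way, its left endpoint is at most $-(1-o(1))y$.

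It follows that $\mathrm{KL}(K_{I_*}\|\gamma)=F(I_*)-\log\gamma(I_*)\to0$. Thus the mean and variance of $K_{I_*}$ tend to $0$ and $1$. Letting $\delta\to0$ slowly, we obtain $r=(1-o(1))\sqrt{2\log d}$ such that the support of $K$ contains every point within $r$ standard deviations of its mean.

*Step 2: small intervals are expensive.* For any interval $I$, let $m$ and $\sigma$ be the mean and standard deviation of $K_I$, and put $v=r\sigma$. Then $I'=[m-v,m+v]\subseteq I$. Gaussians maximize entropy for a given variance, so $\mathrm{KL}(K_I\|\gamma)\ge m^2/2-\log\sigma-1/2$. Adding $\log\gamma(I')$ gives

$$F(I)\ge\ell(r)+\psi,\qquad \psi=\log\int_0^1\cosh(mvu)\,e^{-v^2u^2/2}\,du.$$

Always $\psi\ge-v^2/2$. If $|m|\ge v/2$, restricting the integral to $[\frac14,\frac12]$ gives $\psi\ge v|m|/8-\log8$. These estimates have two consequences.

1. For every $\delta>0$ there is $\eta>0$, depending only on $\delta$, such that $\gamma(I)\le\eta$ implies $F(I)\ge\ell(r)-\delta$. If $v^2\le2\delta$, use the first estimate. Otherwise, $\gamma(I')\le\eta$ with small $\eta$ forces $|m|-v$ to be as large as we wish, and the second estimate applies.
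2. If $I\not\supseteq[-T,T]$, then $F(I)\ge\ell(r)-\max\{2T^2,\log8\}$. Indeed, $|m|>v-T$, so $v\le2T$ or $|m|\ge v/2$.

*Step 3: few boxes are cheap.* Fix $\delta$, take the corresponding $\eta$, and choose $T$ with $\gamma([-T,T])\ge1-\eta/2$. Call $x$ *cheap* if $\sum_iF(I_{x,i})<\ell(r)-\delta$.

Every side of a cheap box has Gaussian measure above $\eta$. Since $\ell(r)\to\infty$, for large $d$ all its sides except possibly one contain $[-T,T]$. A cheap box thus has probability at least $\eta/2$ under $\gamma$ conditioned on $[-T,T]^d$. The boxes have disjoint interiors, so at most $2/\eta$ of them are cheap.

By (7) and $p_{\max}\log\log d\to0$,

$$\Gamma\ge(1-2p_{\max}/\eta)(\ell(r)-\delta)=G(d)-\delta-o(1).$$

Since $\delta$ is arbitrary, this settles Case 1.

**Case 2: every sequence of intervals with $F\to0$ has Gaussian measure tending to zero.**

*Step 1: the kernel is nearly uniform.* By (9), there are intervals $J_+$ meeting $[1,2]$ and $J_-$ meeting $[-2,-1]$ with $F(J_\pm)=O(\rho)$. Their Gaussian measures, and hence their lengths, tend to zero. So $P_{J_+}$ has a decreasing density and $P_{J_-}$ has an increasing one.

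The distribution function of $\mathcal U$ lies between those of $P_{J_-}$ and $P_{J_+}$. Moreover, $\mathrm{TV}(P_{J_+},\mathcal U)$ is attained on a half-line. With Pinsker's inequality this gives

$$\mathrm{TV}(P_{J_+},\mathcal U)\le\mathrm{TV}(P_{J_+},P_{J_-})=O(\sqrt\rho).$$

Hence $\mathrm{TV}(K,\mathcal U)=O(\sqrt\rho)$. In particular, $K$ has mean $m_K=O(\sqrt\rho)$ and variance $\frac13+o(1)$.

For the random interval $I$, put $V=|\mu|w+w^2$, so that $w|z|\le V$. By (8), Pinsker's inequality and Lemma 4, $\mathbb E\min\{1,V^2\}=O(\rho)$. The event $\mathcal E=\{V\le\rho^{1/4}\}$ therefore satisfies

$$\Pr[\mathcal E^c]=O(\sqrt\rho),\qquad \mathbb E[V^2;\mathcal E]=O(\rho).\tag{10}$$

*Step 2: the intervals are short.* Uniformly on $\mathcal E$, every exponential tilt of $P_I$ with parameter $o(1)$ has variance $\frac13+o(1)$. So the mean of $P_I$ is $m_I=-(1+o(1))\mu w/3$. The Donsker–Varadhan inequality with $h(u)=3(m_K-m_I)u$ gives $F(I)\ge(\frac32-o(1))(m_K-m_I)^2$. Thus, on $\mathcal E$,

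$$|\mu w+3m_K|\le\sqrt{(6+o(1))F(I)}+o(V).$$

Now

$$w|z|=\operatorname{sgn}(z)\,(\mu w+w^2u)\le|\mu w+3m_K|-3m_K\operatorname{sgn}z+w^2.$$

Take expectations over $\mathcal E$. The first term contributes at most $(1+o(1))\sqrt{6\rho}$, by (8) and (10). The second contributes $o(\sqrt\rho)$, since $\mathbb E\operatorname{sgn}z\to0$. For the third, use

$$w^2\le V\,\mathbf 1\{|z|\le\rho^{1/8}\}+V^2\rho^{-1/4}.$$

Since $\Pr[|z|\le\rho^{1/8}]\to0$, Cauchy–Schwarz and (10) show that this also contributes $o(\sqrt\rho)$. Using $\log y\le y-1$, we conclude that

$$\mathbb E\Big[\log\frac{w|z|}{\sqrt{6\rho}};\ \mathcal E\Big]\le o(1).$$

The same bound holds on $\mathcal E^c$. Indeed, $\mathbb Ez^2\ge\mathrm{Var}(K)\,\mathbb Ew^2$ gives $\mathbb E\,w|z|=O(1)$. By $\log y\le\sqrt y$ and Cauchy–Schwarz, the contribution of $\mathcal E^c$ is at most $O\big(\sqrt{\Pr[\mathcal E^c]}+\Pr[\mathcal E^c]\log\frac1\rho\big)=o(1)$. Therefore

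$$\mathbb E\log w\le\tfrac12\log(6\rho)-\mathbb E\log|\xi|+o(1).$$

*Step 3: short intervals require high entropy.* The entropy of $K_I$ is at most $\log(2w)$, and $\mathbb E\log|\xi|=-\frac12(C_{\rm E}+\log2)$. Since $R=H+\Gamma$,

$$\frac Hd+\rho=\mathbb E\,\mathrm{KL}(K_I\|\gamma)\ \ge\ \frac12\mathbb Ez^2+\frac12\log(2\pi)-\mathbb E\log(2w)\ \ge\ \frac12\log\frac{c_0}\rho-o(1).$$

Thus $\Gamma=d\rho\ge(c_0-o(1))\,d\,e^{-2H/d}$. This settles Case 2 and proves the lower bound. ∎

### B.3 Upper bound

**Lemma 5.** *As $p_{\max}\to0$, there are intervals $J_x$ with disjoint interiors such that, uniformly in $p$, $x$ and $K$,*

$$\mathrm{KL}(K_{J_x}\|\gamma)=\log(1/p_x)+\mathrm{KL}(K\|\mathcal U)+o(1).$$

*Proof.* Let $T\to\infty$ so slowly that $Tp_{\max}/\varphi(T)\to0$. Cut $[-T,T]$ into intervals with $\gamma(J_x)=p_x\gamma([-T,T])$. Their lengths are at most $p_{\max}/\varphi(T)$, so $\log\varphi$ varies by $o(1)$ on each. Hence $\varphi=(1+o(1))\,p_x/|J_x|$ on $J_x$, which gives the claim. ∎

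**Truncated Gaussian kernel.** Let $r=\sqrt{2\log d}$ and $K(u)\propto e^{-r^2u^2/2}$. Use Lemma 5 in the first coordinate and the interval $[-r,r]$ in all others. Then

$$\Gamma=\mathrm{KL}(K\|\mathcal U)-(d-1)\log\gamma([-r,r])+o(1).$$

The first term is $\ell(r)+o(1)$ and the second is $O(1/r)$. So $\Gamma=G(d)+o(1)$.

**Uniform kernel.** Let $h=\frac1d\log(1/p_{\max})$. We may assume $h\to\infty$, since the minimum in the theorem equals $G(d)$ when $h$ stays bounded. Fix $\delta>0$, and define $\kappa\to0$ by $\kappa^2/6=c_0e^{-2(h-3\delta)}$. Cut the line at the points $\pm2\sqrt{\kappa j}$ for $j=0,1,\dots$, and let $I(\xi)$ be the cell containing $\xi$.

On each cell, $z^2/2$ varies by $2\kappa$. Hence $F(I)=\frac12(1+O(\kappa))\,\mathrm{Var}(z^2/2)$ for $z$ uniform on $I$. On the $j$-th cell, $z^2/(4\kappa)-j$ has density proportional to $(j+y)^{-1/2}$ on $[0,1]$. Its variance tends to $\frac1{12}$ as $j\to\infty$, and the index of $I(\xi)$ tends to infinity in probability. Therefore

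$$\mathbb E\,F(I(\xi))=(1+o(1))\,\kappa^2/6.\tag{11}$$

The cell $I(\xi)$ has length at least $2\kappa/\sqrt{\xi^2+4\kappa}$, so

$$-\log\gamma(I(\xi))\le-\log(2\kappa)+2\kappa-\log\varphi(\xi)+\tfrac12\log(\xi^2+4\kappa).$$

The right side has bounded variance and mean $\frac12\log(6c_0/\kappa^2)+o(1)=h-3\delta+o(1)$. By Chebyshev's inequality, the product cells $C=C_1\times\dots\times C_{d-1}$ with $\gamma(C)\ge e^{-d(h-2\delta)}$ have total measure $\alpha=1-o(1)$.

Assign the objects to these finitely many cells so that cell $C$ receives mass $P_C$ within $p_{\max}$ of $\gamma(C)/\alpha$. To do so, lay both lists of masses along $[0,1]$ and assign each object by its left endpoint. Since $p_{\max}/\gamma(C)\le e^{-2\delta d}$, we have $P_C=(1+o(1))\gamma(C)$ uniformly. The largest conditional probability $p_x/P_C$ also tends to zero.

Separate the objects of each cell in the last coordinate, using Lemma 5. The encoder is lossless, and an object $x$ in cell $C$ has

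$$\mathrm{KL}(q_x\|\gamma)=\log\frac1{\gamma(C)}+\sum_{i<d}F(C_i)+\log\frac{P_C}{p_x}+o(1).$$

Averaging and using (11),

$$\Gamma\le(1+o(1))\,d\kappa^2/6+o(1)=(c_0+o(1))\,e^{6\delta}\,d\,p_{\max}^{2/d}+o(1).$$

Letting $\delta\to0$ slowly completes the proof of Theorem 2. ∎

### B.4 Proof of Proposition 1

Suppose a fixed kernel $K$ admits lossless encoders with $\rho\to0$. The first steps of Cases 1 and 2 need no assumption on $p$ or $d$, provided that in Case 1 we take $y\to\infty$ so slowly that $\gamma([y,\infty))/\rho\to\infty$.

In Case 1, the support of $K$ extends arbitrarily many standard deviations from its mean, which is impossible for a fixed kernel. In Case 2, $\mathrm{TV}(K,\mathcal U)=O(\sqrt\rho)\to0$, so $K=\mathcal U$. ∎
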